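# Optimal noise accuracy of observers for cascade-interconnected nonlinear systems with uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Generalized Super-Twisting Observer of Tafat, Moreno and Streif treats cascades of uncertain second-order subsystems. We determine what any observer can achieve when the subsystems have arbitrary orders and the measurements carry noise of small amplitude $\varepsilon$. We assume globally Lipschitz cascade interconnections, output-independent gains and bounded unknown inputs in the last channels. The best worst-case error over this class is of order $\varepsilon^{1/E}$, with $E$ given by an explicit recursion. For $N$ subsystems of order $n$:

- $E=2$ if $n=2$;
- $E$ is the largest product of positive integers with sum $N+2$ if $n=3$;
- $E=n(n-2)^{N-1}$ if $n\ge4$.

A moving-horizon observer attains this accuracy. The lower bound uses a bilinear plant with bounded, rapidly oscillating known inputs, but an exponential loss also occurs for autonomous quadratic plants. For $n\ge3$ and $N\ge2$, cascading individually optimal sub-observers with static output injection is strictly suboptimal.

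## I. Introduction

Interconnected systems with unknown inputs are often observed one subsystem at a time, with upstream estimates substituted into downstream models. This idea underlies the block triangular normal form [9], step-by-step sliding mode observers [3] and cascades of homogeneous observers [2]. Tafat, Moreno and Streif [11] apply it to second-order subsystems whose measured channels are coupled in cascade and whose unmeasured channels are coupled arbitrarily. Their Generalized Super-Twisting Observer (GSTO) converges in finite time. They state that its error stays bounded under bounded noise, but give no rate. Strong observability of their class does not depend on the order being two, so it is natural to ask how far the approach extends.

For one chain of $n$ integrators the limit is known. Levant's differentiator has error $O(\varepsilon^{1/n})$ [5, 6], and the Landau–Kolmogorov theory shows that this order is optimal [4, 5]. For $n=2$ the optimal constant is also known [10]. Strongly observable linear time-invariant systems admit coordinates in which, up to output injection, the couplings enter only the last channels [8]. For nonlinear triangular forms, [2] reports unsatisfactory behavior under noise and leaves robust design open. Minimax exponents caused by singular sampling are studied in [1]. To our knowledge, the optimal exponent for nonlinear or time-varying cascades has not been determined.

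This paper determines it for Lipschitz cascades of any given subsystem orders. Among cascades of a common order, order two is the only one for which the exponent does not depend on the number of subsystems. From order three on it decays exponentially, because an interconnection can turn a fast error oscillation into a slow one of the same amplitude.

Two ingredients are classical. One is the use of indistinguishable trajectories and of data-fitting estimators in optimal recovery [7]. The other is the use of sinusoids for a single chain [5]. What is new is an exact frequency-lowering construction, together with an estimate showing that nothing worse can happen.

Section II states the results. Section III proves the upper bound and Section IV the lower bounds. Section V gives numerical values, and Section VI concludes.

## II. Problem statement and main results

Consider $N\ge1$ subsystems with states $x_i=(x_{i1},\dots,x_{in_i})$ and orders $n_i\ge2$:

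$$
\Sigma_i:\begin{cases}
\dot x_{ik}=f_{ik}(y,u,x_1,\dots,x_{i-1})+g_{ik}(u,t)\,x_{i,k+1}, & 1\le k<n_i,\\
\dot x_{in_i}=f_{in_i}(x,u)+\delta_i,\\
y_i=x_{i1}.
\end{cases}\tag{1}
$$

The known input $u$ is measurable with values in a given set. The unknown inputs satisfy $|\delta_i|\le L$, and $0<g_m\le g_{ik}\le g_M$. The functions $f_{in_i}$ may be discontinuous or multivalued. Solutions are absolutely continuous and satisfy (1) almost everywhere. Throughout, $\|\cdot\|$ is the maximum norm.

**Remark 1.** When all $n_i=2$, this is the structure of [11] with gains that do not depend on $y$. Output-dependent gains are discussed in Remark 2.

**Proposition 1.** *System (1) is strongly observable: two solutions with the same $u$ and $y$ on a nondegenerate interval coincide there.*

*Proof.* The state $x_{i,k+1}$ is determined almost everywhere by $\dot x_{ik}$, $y$, $u$ and $x_1,\dots,x_{i-1}$. Use induction on $(i,k)$ in lexicographic order. ∎

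The measurement is $\tilde y=y+\nu$ with $\|\nu(t)\|\le\varepsilon$. An *observer* is any causal map from $(u,\tilde y)$ to an estimate $\hat x$. Its worst-case error is

$$
\mathcal E(\varepsilon)=\sup\ \limsup_{t\to\infty}\|\hat x(t)-x(t)\|,
$$

where the supremum runs over admissible inputs, solutions and noises.

The following moving-horizon observer does not use $\varepsilon$. Fix $T>0$. At time $t\ge T$, consider all solutions $\bar x$ of (1) on $[t-T,t]$ with the given $u$ and any admissible $\delta$. Choose a minimizing sequence for

$$
R(\bar x)=\sup_{s\in[t-T,t]}\|\bar y(s)-\tilde y(s)\|,\tag{2}
$$

and let $\hat x(t)$ be a limit point of its end values. Such a point exists under the next assumption.

**Assumption 1.** There are $\alpha,\beta\ge0$ such that, uniformly in $u$:

- for $k<n_i$, the function $f_{ik}$ is globally $\beta$-Lipschitz in $(y,x_1,\dots,x_{i-1})$;
- $|f_{in_i}(x,u)-f_{in_i}(\bar x,u)|\le\alpha+\beta\|x-\bar x\|$ for all $x,\bar x$ and all values of $f_{in_i}$.

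Put $d_i=n_i-2$ and $D_{j,i}=d_j+\dots+d_i$, with empty sums equal to zero. Define, for $i\ge1$,

$$
E_i=\max\Big\{2+D_{1,i},\ \ 2+2D_{2,i},\ \ \max_{2\le j\le i}D_{j,i}E_{j-1}\Big\}.\tag{3}
$$

The last entry is absent for $i=1$, so $E_1=n_1$. The hardest plant turns out to be the bilinear chain

$$
\dot x_{ik}=x_{i,k+1}+u_{ik}\,x_{i-1,n_{i-1}}\quad(k<n_i),\qquad \dot x_{in_i}=\delta_i,\tag{4}
$$

with $|u_{ik}|\le8$, $|\delta_i|\le1$, and no coupling for $i=1$. It satisfies Assumption 1. Rescaling $x_i$ by $\lambda^i$ shows that the values 8 and 1 affect only constant factors.

**Theorem 1.** *Fix the orders $n_1,\dots,n_N\ge2$.*

*(a) For every plant (1) satisfying Assumption 1 and every $T>0$, there is $C$ such that observer (2) satisfies*

$$
\|\hat x(t)-x(t)\|\le C\max\{\varepsilon^{1/E_N},\varepsilon\}\qquad\text{for all }t\ge T,\ \varepsilon\ge0.
$$

*(b) For plant (4), every observer, even one that knows $\varepsilon$, has $\mathcal E(\varepsilon)\ge\varepsilon^{1/E_N}$ for $0<\varepsilon\le1$.*

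Let $P(m)$ be the largest product of positive integers with sum $m$. For $m\ge2$ it equals $3^{m/3}$, $4\cdot3^{(m-4)/3}$ or $2\cdot3^{(m-2)/3}$, according as $m\equiv0$, $1$ or $2 \pmod 3$.

**Corollary 1.** *If all subsystems have order $n$, then*

$$
E_N=\begin{cases}2,&n=2,\\ P(N+2),&n=3,\\ n(n-2)^{N-1},&n\ge4.\end{cases}
$$

*For $n=3$, the bound of Theorem 1(b) also holds for a plant coupled only through its measured channels.*

The known inputs used in Theorem 1(b) oscillate faster as $\varepsilon$ decreases. An exponential loss does not require such inputs.

**Theorem 2.** *For every $q\ge1$ there is a plant (1) with $N=8q+1$ third-order subsystems, no known input, $g_{ik}=1$, $L=6$, and polynomial $f_{ik}$ of degree at most two, for which every observer has*

$$
\mathcal E(\varepsilon)\ge\tfrac12\,\varepsilon^{1/3^{q+1}},\qquad0<\varepsilon\le1.
$$

*This holds even if only solutions in the unit ball are admitted.*

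Finally, consider the architecture of [11] for plant (4) with all $n_i=n$:

$$
\begin{aligned}
\dot{\hat x}_{ik}&=\hat x_{i,k+1}+u_{ik}\hat x_{i-1,n}+\kappa_{ik}(\tilde y_i-\hat x_{i1}),\quad k<n,\\
\dot{\hat x}_{in}&=\kappa_{in}(\tilde y_i-\hat x_{i1}).
\end{aligned}\tag{5}
$$

The injections $\kappa_{ik}$ may be discontinuous, with solutions in the sense of Filippov. In isolation, the $i$th sub-observer driven by a continuous signal $\sigma$ is

$$
\dot\xi_k=\xi_{k+1}+\kappa_{ik}(\sigma-\xi_1),\qquad 1\le k\le n,\quad \xi_{n+1}=0.\tag{6}
$$

Call it *individually optimal* if its solutions exist for all $t\ge0$ and there is $K$ with the following property: whenever $0<s\le1$ and $|\sigma(t)|\le s$ for all large $t$, every solution satisfies $\limsup|\xi_n|\le Ks^{1/n}$. Levant's differentiator with convergent gains has this property [6].

**Theorem 3.** *Let $n\ge3$, $N\ge2$ and $F_N=n(n-1)^{N-1}$. If all sub-observers of (5) are individually optimal, then $\mathcal E(\varepsilon)\ge\frac34\varepsilon^{1/F_N}$ for all sufficiently small $\varepsilon>0$. Moreover, $F_N>E_N$.*

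## III. Accuracy proof using the smallest values of the error

This section proves Theorem 1(a). The key point is that an upstream error may have a large supremum, but must become much smaller somewhere in every interval of a suitable length.

For a function $z$ with components $z_{jk}$, write

$$
U_i=\max_{j\le i,\ k\le n_j}|z_{jk}|,\qquad U_0=0.
$$

**Lemma 1.** *Let $J$ be a closed interval of length $T$, let $0<\varepsilon\le1$, and let $g_{ik}$ be measurable with values in $[g_m,g_M]$. Suppose that $z$ is $\Lambda$-Lipschitz on $J$ and that, almost everywhere,*

$$
|z_{i1}|\le\varepsilon,\qquad|\dot z_{ik}-g_{ik}z_{i,k+1}|\le\beta(\varepsilon+U_{i-1})\quad(k<n_i).\tag{7}
$$

*Put $\theta_i=\varepsilon^{1/E_i}$. Then, on $J$ and for every $i$,*

$$
U_i\le C\theta_i,\qquad|z_{ik}|\le C\theta_i^2\quad(k<n_i).\tag{8}
$$

*The constant $C$ depends only on $T,\Lambda,\beta,g_m,g_M$ and the orders.*

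*Proof.* Constants $C$ may change from line to line. Set $E_0=1$ and $\theta_0=\varepsilon$. By (3), the sequence $E_i$ is nondecreasing, and

$$
E_i\ge D_{j,i}E_{j-1}\qquad(1\le j\le i).\tag{9}
$$

**Step 1: two averaging estimates.** Let $[t_1,t_2]\subset J$ with $t_1<t_2$, and let $k<n_j$. Then

$$
g_m\min_{[t_1,t_2]}|z_{j,k+1}|\le\frac{|z_{jk}(t_1)|+|z_{jk}(t_2)|}{t_2-t_1}+\beta\Big(\varepsilon+\max_{[t_1,t_2]}U_{j-1}\Big).\tag{10}
$$

This is trivial if $z_{j,k+1}$ has a zero in the interval. Otherwise it has constant sign, and (10) follows by integrating (7).

Apply (10) with $k=1$ on an interval of length $T\sqrt\varepsilon$ containing a given point $s$. Since $z_{j2}$ and $U_{j-1}$ are $\Lambda$-Lipschitz, we get the pointwise bound

$$
|z_{j2}(s)|\le C\big(\sqrt\varepsilon+U_{j-1}(s)\big),\qquad s\in J.\tag{11}
$$

**Step 2: propagation of small values.** Fix $i$, assume (8) for all smaller indices, and put $\eta=\theta_i\le1$.

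Say that a function $v$ *dips to order $a$* if, for every $c\in(0,T]$, each subinterval of $J$ of length $c\eta$ contains a point where $|v|\le C_c\eta^a$. Here $C_c$ must be independent of $\varepsilon$ and $z$. We claim that

$$
z_{jk}\text{ dips to order }a_{jk}=3+D_{j,i}-k\qquad(j\le i,\ 2\le k\le n_j).\tag{12}
$$

The proof is by induction on $(j,k)$ in lexicographic order.

*Case $j=1$, $k=2$.* By (10), each interval of length $c\eta$ contains a point where

$$
|z_{12}|\le C_c\,\varepsilon/\eta=C_c\eta^{E_i-1}\le C_c\eta^{1+D_{1,i}}.
$$

*Case $j\ge2$, $k=2$.* Put $a=a_{j2}=1+D_{j,i}$. The second entry of (3) gives $E_i\ge2a$, and hence $\sqrt\varepsilon\le\eta^a$.

If all subsystems before $j$ have order two, repeated use of (11) gives $|z_{j2}|\le C\sqrt\varepsilon$, which suffices.

Otherwise let $p<j$ be the last index with $d_p\ge1$. Apply (11) to subsystems $p+1,\dots,j$, and then apply (8) to the indices $p$ and $p-1$. This gives, pointwise,

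$$
|z_{j2}|\le C(\sqrt\varepsilon+U_p)\le C\big(\sqrt\varepsilon+|z_{pn_p}|+\theta_p^2+\theta_{p-1}\big).\tag{13}
$$

We have $D_{p+1,i}=a-1$ and $D_{p,i}\ge a$. Monotonicity and (9) therefore give

$$
E_i\ge\max\{1,a-1\}E_p\ge\tfrac a2E_p,\qquad E_i\ge aE_{p-1}.
$$

Thus $\theta_p^2\le\eta^a$ and $\theta_{p-1}\le\eta^a$. By induction, $z_{pn_p}$ dips to order $1+D_{p+1,i}=a$. By (13), so does $z_{j2}$.

*Case $k\ge3$.* Take an interval of length $c\eta$. By induction, its first and last thirds contain points $t_1$ and $t_2$ where $|z_{j,k-1}|\le C_c\eta^{a_{jk}+1}$. By (10) and (8), at some point between them,

$$
|z_{jk}|\le C_c(\eta^{a_{jk}}+\theta_{j-1}).
$$

Since $a_{jk}\le D_{j,i}$, inequality (9) gives $\theta_{j-1}\le\eta^{a_{jk}}$. This proves (12).

**Step 3: uniform bounds.** Every point of $J$ lies in a subinterval of length $T\eta$. The function $z_{in_i}$ is $\Lambda$-Lipschitz and dips to order one, so $|z_{in_i}|\le C\eta$ on $J$.

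Now take $k=n_i-1,\dots,2$ in turn. By (7) and the bounds already obtained, $|\dot z_{ik}|\le C\eta$. Since $z_{ik}$ dips to order at least two, it follows that $|z_{ik}|\le C\eta^2$ on $J$. Finally, $|z_{i1}|\le\varepsilon\le\eta^2$ and $U_{i-1}\le C\eta$. This proves (8). ∎

*Proof of Theorem 1(a).* Let $x$ and $\bar x$ be solutions on $[t-T,t]$ with the same $u$, whose outputs differ by at most $\rho>0$. By Assumption 1, their difference $z$ satisfies (7) with $\rho$ in place of $\varepsilon$. It also satisfies $\|\dot z\|\le C(1+\|z\|)$.

Put $M=1+\rho+\|z(t)\|$. By Gronwall's inequality, $z/M$ is Lipschitz on the window, with a constant depending only on the plant and $T$. It satisfies (7) with $\rho/M\le1$. Lemma 1 gives

$$
\|z(t)\|\le CM^{1-1/E_N}\rho^{1/E_N}.
$$

If $\|z(t)\|\le1+\rho$, then $M\le2(1+\rho)$. Otherwise $M\le2\|z(t)\|$. In both cases,

$$
\|z(t)\|\le C\max\{\rho^{1/E_N},\rho\}.\tag{14}
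$$

The true solution has $R(x)\le\varepsilon$, so a minimizing sequence for (2) has $\limsup R\le\varepsilon$. For every $\rho>2\varepsilon$, its late members satisfy (14). Their end values are therefore bounded. Letting $\rho\downarrow2\varepsilon$ shows that every limit point obeys the stated estimate. ∎

**Remark 2.** The proof also covers gains $g_{ik}(y,u,t)$ that are uniformly Lipschitz in $y$, provided that the plant and the candidates in (2) are confined to a fixed bounded set. The extra term in (7) is then $O(\varepsilon)$.

**Remark 3.** Suppose that the gains are constant and the $f_{ik}$, $k<n_i$, are linear with constant coefficients. Then $z$ is a constant-coefficient differential operator of order at most $1+D_{1,N}$ applied to $y-\bar y$. Smoothing at scale $h\le\min\{1,T\}$ gives, in Lemma 1,

$$
\|z\|\le C\big(h+\varepsilon h^{-1-D_{1,N}}\big).
$$

This is the classical rate $\varepsilon^{1/(2+D_{1,N})}$. Its denominator grows only linearly with the size of the system.

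## IV. Lower bound proofs using rectified oscillations

### A. Proof of Theorem 1(b)

**Lemma 2.** *For every $i$ and every $\omega\ge1$, the first $i$ subsystems of (4) have a smooth bounded solution $z$, with smooth admissible inputs, such that for some phase $\varphi$*

$$
|z_{j1}|\le\omega^{-E_i}\quad(j\le i),\qquad z_{in_i}=\omega^{-1}\cos(\omega t+\varphi).
$$

*Proof.* Call $\omega^{-a}\cos(\omega t+\varphi)$, with any phase, a *wave of order $a$*. Its derivative is a wave of order $a-1$. Below, $\delta_j=\dot z_{jn_j}$, and unspecified known inputs are zero. We use two operations.

*Continuation.* Suppose that the last state $w$ of $\Sigma_{j-1}$ is a wave of order $a\ge1+d_j$. Set

$$
u_{j1}=-1,\qquad z_{j1}=0,\qquad z_{jk}=w^{(k-2)}\quad(k\ge2).
$$

This solves $\Sigma_j$ with $|\delta_j|\le1$, and its last state is a wave of order $a-d_j$.

It therefore suffices to construct subsystems $1,\dots,j$, for some $j\le i$, with the required output bound and with a last state that is a wave of order $1+D_{j+1,i}$.

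*Rectification.* Let $\Omega\ge\omega$, $\psi=\Omega t+\varphi$ and $w=\Omega^{-1}\cos\psi$. Let $v$ be a wave of frequency $\omega$ and amplitude at most $1/\Omega$. Define

$$
r=-vw\sin\psi=-\frac{v\sin2\psi}{2\Omega},\qquad b=-2\Omega v\cos\psi-\dot v\sin\psi.\tag{15}
$$

Differentiating and using $-\cos2\psi=1-2\cos^2\psi$ gives

$$
\dot r=v+bw,\qquad|b|\le3,\qquad|r|\le\Omega^{-2}.\tag{16}
$$

Thus the fast signal $w$ can cancel the slow signal $v$ up to the derivative of a small ripple. The ripple is itself a bounded multiple of $w$, which allows it to be hidden exactly.

We now use induction on $i$, according to which entry attains the maximum in (3).

*Case 1: $E_i=2+D_{1,i}$.* This includes $i=1$. Take $z_{11}$ to be a wave of order $E_i$, and let the other states of $\Sigma_1$ be its derivatives. The last one has order $1+D_{2,i}$.

*Case 2: $E_i=2+2D_{2,i}$ and $i\ge2$.* Put $\Omega=\omega^{1+D_{2,i}}$ and apply the lemma to $\Sigma_1$ at frequency $\Omega$. Its last state is $w$, and its output is at most $\Omega^{-2}=\omega^{-E_i}$. Let $v$ have amplitude $1/\Omega$, and set

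$$
z_{21}=r,\qquad u_{21}=b,\qquad z_{2k}=v^{(k-2)}\quad(k\ge2).
$$

By (16), this solves $\Sigma_2$ with $|z_{21}|\le\omega^{-E_i}$. The last state has order $1+D_{3,i}$.

*Case 3: $E_i=D_{j,i}E_{j-1}$.* Choose the largest such $j$. Then $d_j\ge1$, since otherwise $j<i$ and $j+1$ would also attain the maximum.

Put $\Omega=\omega^{D_{j,i}}$ and apply the lemma to the first $j-1$ subsystems at frequency $\Omega$. Their outputs are at most $\Omega^{-E_{j-1}}=\omega^{-E_i}$, and their last state is $w$. Let $v$ have amplitude $1/\Omega$, and set

$$
\begin{gathered}
z_{j1}=0,\qquad z_{j2}=r,\qquad z_{jk}=v^{(k-3)}\quad(k\ge3),\\
u_{j1}=v\sin\psi,\qquad u_{j2}=b.
\end{gathered}\tag{17}
$$

The first equation of $\Sigma_j$ holds because $r+u_{j1}w=0$. The second is (16). The last state has order $D_{j,i}-(n_j-3)=1+D_{j+1,i}$.

In every case the last state has order at least one, so $|\delta_j|\le1$. ∎

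Now take $i=N$ and $\omega=\varepsilon^{-1/E_N}$. For a fixed $u$, plant (4) is linear, so $z$ and $-z$ are both admissible solutions. Each gives the measurement $\tilde y\equiv0$ with noise at most $\varepsilon$. The observer therefore returns the same estimate for both.

At each peak of $z_{Nn_N}$, this estimate misses one of the two solutions by at least $1/\omega$. For one of them this happens at arbitrarily large times. Hence $\mathcal E(\varepsilon)\ge\varepsilon^{1/E_N}$. ∎

### B. Proof of Corollary 1

The case $n=2$ is immediate from (3).

For $n=3$, recursion (3) reads

$$
E_i=\max\Big\{i+2,\ 2i,\ \max_{1\le m<i}mE_{i-m}\Big\}.
$$

With $P(0)=1$, we have $P(i+2)=\max_{1\le m\le i+2}mP(i+2-m)$. The last three terms of this maximum are $2i$, $i+1$ and $i+2$. Induction gives $E_i=P(i+2)$.

For $n\ge4$, put $d=n-2\ge2$ and use induction again. The terms $mdE_{i-m}=nmd^{\,i-m}$ are largest at $m=1$, because $m\le d^{m-1}$. For $i\ge2$, the first two entries of (3) are at most $2id\le nd^{\,i-1}$. Hence $E_i=nd^{\,i-1}$.

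For the last assertion, consider

$$
\dot x_{i1}=x_{i2}+u_{i1}x_{i-1,3}+u_i'x_{i-2,3},\qquad\dot x_{i2}=x_{i3},\qquad\dot x_{i3}=\delta_i,
$$

with the bounds of (4) and with nonexistent predecessors omitted. Only Case 3 of Lemma 2 needs changing. There $m=i-j+1\ge2$, since $E_i>E_{i-1}$, and $\Omega=\omega^m$.

In $\Sigma_j$, set $u_{j1}=-1/\Omega$, $z_{j1}=0$ and $z_{j2}=w/\Omega$. Then $z_{j3}=-\Omega^{-1}\sin\psi$ and $|\delta_j|\le1$.

In $\Sigma_{j+1}$, set $z_{j+1,1}=0$ and let $z_{j+1,2}=v$ be a wave of order $m$. Choose

$$
u_{j+1,1}=\Omega v\sin\psi,\qquad u'_{j+1}=-\Omega v\cos\psi.
$$

These inputs are bounded by one, and the two coupling terms add up to $-v$. The last state $\dot v$ has order $m-1=1+D_{j+2,i}$, as required. ∎

### C. Proof of Theorem 2

Start with one triple integrator and append $q$ groups of eight subsystems. Each group consists of two uncoupled triple integrators, called *carriers*, followed by six *main* subsystems.

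Let $c_1,c_2$ be the last states of the carriers, and let $w$ be the last state preceding the group. The first main subsystem is

$$
\dot x_{j1}=x_{j2}+c_1w,\qquad\dot x_{j2}=x_{j3}+c_2w,\qquad\dot x_{j3}=\delta_j.
$$

The other five are as in (4), with first-channel coefficient $-1$ and second-channel coefficient $0$. This plant is autonomous and quadratic.

Let $\omega\ge2$ and $\Omega=\omega^3$, and suppose that $w=\Omega^{-1}\cos\psi$. Use (17) with a wave $v$ of order six, which has amplitude $\Omega^{-2}$. Five continuations then give a wave of order one at frequency $\omega$. All six main outputs vanish.

The carriers must generate $c_1=v\sin\psi$ and $c_2=b$. Each of these is a sum of sinusoids with frequencies $\Omega\pm\omega\in[1,2\Omega]$ and total amplitude at most $3/\Omega$. Their derivatives are therefore bounded by 6. Their first and second zero-mean primitives are bounded by one. So the carriers can generate them while staying in the unit ball.

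Apply this to all groups, with successive frequencies $\omega^{3^q},\dots,\omega^3,\omega$. The output of the initial integrator has amplitude $\omega^{-3^{q+1}}$, and the final state has amplitude $1/\omega$. Changing the sign of every non-carrier state gives a second solution with the same carrier outputs.

The argument of Section IV-A now gives $\mathcal E(\varepsilon)\ge\varepsilon^{1/3^{q+1}}$ for $\varepsilon\le2^{-3^{q+1}}$. For larger $\varepsilon\le1$, the pair of solutions with $\omega=2$ remains admissible and gives $\mathcal E(\varepsilon)\ge1/2$. ∎

### D. Proof of Theorem 3

Let $e=x-\hat x$, and let $z_i$ be any solution of

$$
\dot z_{ik}=z_{i,k+1}+u_{ik}e_{i-1,n}\quad(k<n),\qquad\dot z_{in}=\delta_i,\tag{18}
$$

with no coupling for $i=1$. Then $\xi=z_i-e_i$ solves (6) with $\sigma=z_{i1}+\nu_i$. Consequently, if $|z_{i1}+\nu_i|\le s\le1$ for all large $t$, then

$$
\limsup_{t\to\infty}|e_{in}-z_{in}|\le Ks^{1/n}.\tag{19}
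$$

Put $\omega=\varepsilon^{-1/F_N}$ and $\omega_i=\omega^{(n-1)^{N-i}}$. We choose the inputs successively so that, for all large $t$,

$$
\big|e_{in}-\omega_i^{-1}\cos(\omega_it+\varphi_i)\big|\le\frac1{4\omega_i}.\tag{20}
$$

For $i=1$, let $z_{11}$ be a sinusoid of frequency $\omega_1$ and amplitude $\omega_1^{-n}=\varepsilon$, and take $\nu_1=-z_{11}$. Then (19) holds for every $s\in(0,1]$, which gives (20). All other noises are zero.

Suppose that (20) holds for $i-1$ from time $t_0$ on. Write $\Omega=\omega_{i-1}=\omega_i^{n-1}$ and $\psi=\Omega t+\varphi_{i-1}$.

Fix a smooth $2\pi$-periodic function $\chi$ with values in $[0,2]$ and mean one, supported where $|\cos\psi|\ge1/2$. It exists because that set fills two thirds of a period. On its support, $|e_{i-1,n}|\ge1/(4\Omega)$ for $t\ge t_0$.

Let $v$ be a sinusoid of frequency $\omega_i$ and amplitude $1/\Omega$. Set $z_{ik}=v^{(k-2)}$ for $k\ge2$ and $\delta_i=v^{(n-1)}$, so that $|\delta_i|\le1$. Define

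$$
u_{i1}=-\frac{v\,\chi(\psi)}{e_{i-1,n}}
$$

for $t\ge t_0$ on the support of $\chi$, and $u_{i1}=0$ elsewhere. The other known inputs of $\Sigma_i$ are zero. Then $|u_{i1}|\le8$, and (18) gives

$$
\dot z_{i1}=v\,(1-\chi(\psi)),\qquad t\ge t_0.
$$

The Fourier series of $1-\chi$ converges absolutely and has no constant term. For $\omega\ge2$, all frequencies on the right side therefore have modulus at least $\Omega-\omega_i\ge\Omega/2$. Termwise integration gives a primitive bounded by $C\Omega^{-2}$. Take it as $z_{i1}$ for $t\ge t_0$, and extend it backward by (18).

By (19), for large $\omega$,

$$
\limsup_{t\to\infty}|e_{in}-z_{in}|\le C\,\omega_i^{-2(n-1)/n}<\frac1{4\omega_i},
$$

because $2(n-1)/n>1$ when $n\ge3$. Since $z_{in}$ has amplitude $1/\omega_i$, this proves (20) for $i$.

At $i=N$ we obtain $\limsup|e_{Nn}|\ge3/(4\omega)$, which is the claimed bound.

Finally, $F_N>E_N$ follows from Corollary 1. For $n\ge4$ it is immediate. For $n=3$, use $P(N+2)\le3\cdot3^{(N-1)/3}<3\cdot2^{N-1}$. ∎

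## V. Numerical results

The table lists the denominator $E$ in the rate $\varepsilon^{1/E}$. All entries come from the formulas above; no simulation is involved.

| Setting | $N=1$ | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|---|
| $n=2$, optimal | 2 | 2 | 2 | 2 | 2 | 2 | 2 |
| $n=3$, constant linear couplings | 3 | 4 | 5 | 6 | 7 | 8 | 12 |
| $n=3$, optimal | 3 | 4 | 6 | 9 | 12 | 18 | 81 |
| $n=3$, observer (5), at least | 3 | 6 | 12 | 24 | 48 | 96 | 1536 |
| $n=4$, optimal | 4 | 8 | 16 | 32 | 64 | 128 | 2048 |

As a concrete case, take four third-order subsystems and $\varepsilon=10^{-9}$. Lemma 2, with $\omega=10$ and $\Omega=1000$, gives

$$
z_{11}=-10^{-9}\cos1000t,\qquad z_{21}=z_{31}=z_{41}=0,
$$

$$
z_{23}=10^{-3}\cos10t,\qquad z_{33}=-10^{-2}\sin10t,\qquad z_{43}=-10^{-1}\cos10t.
$$

Noise of amplitude $10^{-9}$ on the first sensor alone thus forces an error of at least $0.1$ on every observer.

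## VI. Conclusion

Under Assumption 1, recursion (3) gives the exact worst-case noise exponent for cascades with any given subsystem orders. For the second-order structure of [11], square-root accuracy is attainable for every number of subsystems and cannot be improved. At any higher common order, exact noise-free estimation remains possible, but the best exponent decays exponentially with the number of subsystems. For two or more such subsystems, the direct extension (5) of the GSTO architecture does not attain even that exponent.

Two questions remain open. The optimal observer used here solves an optimization problem over trajectories, and we do not know whether a finite-dimensional observer can match it without knowing $\varepsilon$. For smooth autonomous plants of order three on bounded sets, the worst-case denominator lies between $3^{(N+7)/8}$ and $P(N+2)$ when $N=8q+1$, and its exact value is not determined here.

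## References

[1] Baranowski, J. Singular sampling in nonlinear observability: higher-order minimax laws and timing crossovers. arXiv:2610.15906 (2026).

[2] Bernard, P., Praly, L., and Andrieu, V. Observers for a non-Lipschitz triangular form. *Automatica 82* (2017), 301–313.

[3] Floquet, T., and Barbot, J.-P. Super twisting algorithm-based step-by-step sliding mode observers for nonlinear systems with unknown inputs. *International Journal of Systems Science 38*, 10 (2007), 803–815.

[4] Kolmogorov, A. N. On inequalities between upper bounds of consecutive derivatives of an arbitrary function defined on an infinite interval. *American Mathematical Society Translations, Series 1, 2* (1962), 233–243.

[5] Levant, A. Robust exact differentiation via sliding mode technique. *Automatica 34*, 3 (1998), 379–384.

[6] Levant, A. Higher-order sliding modes, differentiation and output-feedback control. *International Journal of Control 76*, 9–10 (2003), 924–941.

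[7] Micchelli, C. A., and Rivlin, T. J. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*. Plenum, 1977, pp. 1–54.

[8] Niederwieser, H., Tranninger, M., Seeber, R., and Reichhartinger, M. Higher-order sliding mode observer design for linear time-invariant multivariable systems based on a new observer normal form. arXiv:2107.12846 (2021).

[9] Rudolph, J., and Zeitz, M. A block triangular nonlinear observer normal form. *Systems & Control Letters 23*, 1 (1994), 1–8.

[10] Seeber, R., and Haimovich, H. Optimal robust exact differentiation via linear adaptive techniques. *Automatica 148* (2023); arXiv:2111.12638.

[11] Tafat, R., Moreno, J. A., and Streif, S. Generalized Super-Twisting Observer for a class of interconnected nonlinear systems with uncertainties. *IEEE Control Systems Letters* (2025), doi:10.1109/LCSYS.2025.3575432; arXiv:2506.01754.
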